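# Outvoting Your Neighbours: Tight Bounds on Device Influence in Mobility-Driven Federated Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In mobility-driven federated learning, a device that changes edge server mixes the model it carries, with weight $\alpha\in(0,1)$, into the model it downloads. This changes the weights with which the $M$ devices enter the learned objective. We ask how large the weight of one device can become when all devices are honest, hold equal amounts of data, train at every step, and hand over one at a time.

The worst case is $\Theta(M^{-\alpha})$ with two edges, $\Theta(M^{-\alpha^3})$ with three, and $\Theta(1)$ with four or more. The last case needs only $M$ handovers per cloud round, and the favoured device never has to move. We determine the worst case up to constants for every group size and every budget of at least $M$ handovers. With four edges, a group of size polylogarithmic in $1/\varepsilon$ can receive weight $1-\varepsilon$ in an arbitrarily large federation.

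**KEYWORDS:** Federated Learning, On-Device Model Aggregation, Device Mobility, Objective Inconsistency.

## 1 INTRODUCTION

Hierarchical federated learning (HFL) averages models frequently at edge servers and occasionally in the cloud. Zhang et al. [1] observed that moving devices can carry information between edges. In their framework, MIDDLE, a newcomer starts training from a mixture of its own model and that of its new edge. Their analysis fixes the mixing coefficient, assumes full participation, and summarizes movement by a mobility probability.

We study the same rule and ask whose data it ends up fitting. Each device is meant to have weight $1/M$. Since trajectories are outside the operator's control, it matters how far they can raise that weight, and whether a large population keeps it small.

There are two difficulties. First, a newcomer changes a crowded edge only slightly, so a large bias has to be assembled from many small effects. Second, an upper bound must hold over arbitrarily many handovers, so it cannot afford a fixed error per handover.

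Our contributions are as follows. Here $k$ is the size of a group of devices, and a cloud round contains at most $RM$ handovers, with $R\ge1$.

- We determine the largest total weight of the group. It has order $(k/M)^\alpha$ with two edges and order $1$ with four or more. With three edges it has order $\min\{1,(k/K)^{\alpha^2}\}$, where $K=\max\{MR^{1-1/\alpha},M^\alpha\}$.
- We design mobility patterns that attain these orders. With four edges they give weight $1-\varepsilon$ to $O(\log^{1/(1-\alpha)}(1/\varepsilon))$ devices.
- We find an exact Lyapunov function for three edges, which yields the matching upper bound.
- We show that the effect occurs under MIDDLE's own similarity rule, already for scalar quadratic losses.

## 2 MOTIVATION

Two small calculations show the mechanism. Take $\alpha=1/2$ and scalar models, and switch off training.

**Question 1:** Does on-device aggregation preserve the sum of the models?

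**Question 2:** Can routing devices through further edges increase the distortion?

**Response to Question 1.** Let one device with model $1$ be alone at edge $A$, and let the other $M-1$ have model $0$. If $M-2$ of them enter $A$ together, each starts from $1/2$, and the sum jumps from $1$ to $M/2$. Simultaneous arrivals therefore cause a constant distortion for a trivial reason.

If they enter one at a time, the model of $A$ at load $n$ is $\prod_{l=2}^n(1-\frac1{2l})=\Theta(n^{-1/2})$. The influence of the first device now vanishes as $M$ grows. This suggests that separated handovers are safe, and it is the case we study.

**Response to Question 2.** Suppose $A$ holds many devices with model $1$. Send one of them to a nearly empty edge, and let the rest of the population follow from a third edge, one at a time. The population's model rises by order $M^{-1/2}$, while $A$ loses one device and keeps its model. The vacated edge can be used to repeat this.

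Thus about $\sqrt M$ devices can move the whole population by a constant. A fourth edge lets us apply the same idea to one batch of devices after another.

## 3 PRELIMINARIES

### 3.1 Device-Edge-Cloud Federated Learning

There are $N\ge2$ edges and $M\ge N$ devices with equal data sizes. Device $m$ has loss $F_m$. The *load* $n_j$ is the number of devices at edge $j$. Fix $\alpha\in(0,1)$. Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\alpha$ and $N$.

We use Algorithm 1 of [1] with full participation and a fixed coefficient. A cloud round has $T$ steps, each of which proceeds as follows.

1. A device that has not moved starts from its edge's model. A device $m$ that has just entered edge $j$ starts from $(1-\alpha)w_j+\alpha w_m$, where $w_m$ is its last local model.
2. Every device takes one gradient step of size $\eta$.
3. Every edge averages the local models of its devices.

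After step $T$, the cloud computes $\sum_jn_jw_j/M$ and overwrites all models with it.

A *pattern* specifies the positions of the devices at each step, and is repeated in every round. It is *admissible with budget $R$* if:

- no edge is ever empty;
- any two consecutive steps contain at most one handover in total;
- a round contains at most $RM$ handovers, including those needed to repeat the pattern.

All aggregations are convex combinations. One round therefore maps the cloud model $w$ to
$$w^+=w-\eta\sum_{t=1}^T\sum_m c_{m,t}\nabla_{m,t},\qquad c_{m,t}\ge0,\quad \sum_mc_{m,t}=1,\tag{1}$$
where $\nabla_{m,t}$ is the gradient computed by device $m$ at step $t$. The coefficients depend only on $\alpha$ and the pattern.

Define the *weights* $\pi_m=\frac1T\sum_tc_{m,t}$ and $\pi(G)=\sum_{m\in G}\pi_m$. Proposition 1 below confirms that training minimizes $\sum_m\pi_mF_m$. Our object is
$$W_N(k,M,R)=\sup\pi(G),$$
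where the supremum is over all $T$, all groups $G$ of $k$ devices, and all admissible patterns with budget $R$. A static pattern gives $\pi(G)=k/M$.

### 3.2 The Handover Process

The weights are governed by a scalar process. Give edge $j$ a *value* $x_j$. A handover $i\to j$ performs
$$x_j\leftarrow x_j+\frac{\alpha(x_i-x_j)}{n_j+1},\qquad n_i\leftarrow n_i-1,\qquad n_j\leftarrow n_j+1,\tag{2}$$
and all loads must stay positive. Put $H=\sum_jn_jx_j$.

**Lemma 1.**

(a) $W_N(k,M,R)$ is at most the largest $H/M$ reachable in at most $RM$ handovers from a state with $x\in[0,1]^N$ and $H\le k+1$.

(b) Suppose that initially $x_j$ is the fraction of the devices at edge $j$ that belong to $G$, and that $L$ handovers lead to the sum $H$. For every $T>4L$, some admissible pattern with $2L$ handovers per round has $\pi(G)\ge(1-4L/T)H/M$.

*Proof.* By linearity, $\sum_{m\in G}c_{m,t}$ is the cloud output when the local models after training at step $t$ are the indicator of $G$ and all later gradients vanish. The edge aggregation at step $t$ then gives the values described in (b), with $H=k$.

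After a step without a handover, every local model equals its edge's model, so the next handover acts by (2). The only possible exception is a handover at step $t+1$. After such a step the values lie in $[0,1]$, and $H\le k+1$, because the mover contributes at most $1$. Averaging over $t$ proves (a).

For (b), let a round undo the $L$ handovers, wait for $T-4L$ steps, and then perform them. Precede each handover by an idle step. Each waiting step has $\sum_{m\in G}c_{m,t}=H/M$, and the other coefficients are nonnegative. ∎

To *pour* $t$ devices from $i$ to $j$ is to perform $t$ successive handovers $i\to j$. If $n_j=n$ beforehand, pouring replaces $x_j$ by $px_j+(1-p)x_i$, where $p=\prod_{l=n+1}^{n+t}(1-\alpha/l)$. Since $(1-1/l)^\alpha\le1-\alpha/l\le(1+1/l)^{-\alpha}$, we have
$$1-\frac{\alpha t}{n}\le\Big(\frac n{n+t}\Big)^\alpha\le p\le\Big(\frac{n+1}{n+t+1}\Big)^\alpha.\tag{3}$$

## 4 DESIGN OF THE MOBILITY PATTERNS

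### 4.1 Overview

Initially edge $A$ holds exactly the group $G$, with $x_A=1$. All other values are $0$. A reservoir edge $D$ holds the remaining devices, except for one at each further edge. We use up to two work edges, $B$ and $B'$.

Pouring directly from $D$ until $n_A=K$ leaves $x_A\asymp(k/K)^\alpha$. We improve on this in three stages. Indirect growth reduces the exponent to $\alpha^2$. Sweeping spreads the value of $A$ over a much larger population. Repeated doubling lets $A$ grow with bounded total loss.

### 4.2 Indirect Growth

**Lemma 2.** Let $N\ge3$, and let $K\ge k$ be an integer with $2K+N\le M$. From the initial state, $O(K)$ handovers reach a state with $K\le n_A\le2K$, $n_B=1$ and $x_A\gtrsim(k/K)^{\alpha^2}$.

*Proof.* Let $n_0=\lceil10^{4/\alpha}\rceil$. If necessary, pour from $D$ until $n_A\ge\min\{K,n_0\}$. This costs a constant factor in $x_A$.

While $n=n_A<K$, put
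$$\epsilon=\max\{n^{-\alpha/4},\tfrac1{10}(n/K)^{1/2}\}\le\tfrac1{10},\qquad s=\lceil\epsilon n\rceil,\qquad t=\lceil\epsilon^2n\rceil.$$
Since $\epsilon^2n\ge1$, rounding changes each quantity by a factor of at most $2$. Perform the following cycle.

1. Pour $s-1$ devices from $A$ to $B$.
2. Pour $t$ devices from $D$ to $B$.
3. Pour $s+t-1$ devices from $B$ to $A$.

The first pour has $p\le2(\epsilon n)^{-\alpha}\le2\epsilon^3$. After the second pour, therefore, $x_B\ge(1-2\epsilon^3-\alpha t/s)x_A$. The third pour multiplies $x_A$ by at least
$$1-\frac{\alpha(s+t)}{n-s}\Big(\frac{\alpha t}s+2\epsilon^3\Big)=1-(\alpha^2+O(\epsilon))\frac tn.$$
The load of $A$ is now $n+t$. As $t/n\le2\epsilon^2$, the cycle lowers $\log x_A$ by at most $(\alpha^2+O(\epsilon))\log\frac{n+t}n$. Over all cycles, the error terms sum to
$$O\Big(\int_1^{2K}\big(\nu^{-\alpha/4}+(\nu/K)^{1/2}\big)\frac{d\nu}\nu\Big)=O(1).$$

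A cycle uses $O(t/\epsilon)=O(t\sqrt{K/n})$ handovers. The total is $O(\int_0^{2K}\sqrt{K/\nu}\,d\nu)=O(K)$. ∎

### 4.3 Sweeping

**Lemma 3.** Suppose that $A,B,B'$ have nonnegative values and hold at most $Q$ devices in total. Let $J,s$ be positive integers, and suppose $n_A>2Js$ and $n_B=1$. Then at most $2JQ$ handovers leave $x_A$ unchanged, restore $n_B=1$, and give
$$\min\{x_B,x_{B'}\}\ge\Big(1-\exp\big(-\tfrac\alpha3J(s/Q)^\alpha\big)\Big)x_A.$$

*Proof.* A *sweep* pours $s$ devices from $A$ into $B$, and then all but one of the devices of $B'$ into $B$. The two work edges then exchange roles. Perform $2J$ sweeps. Each uses at most $Q$ handovers.

Call $(x_A-x_j)^+$ the deficit of edge $j$, and let $E$ be the larger deficit of the two work edges. Initially $E\le x_A$, and $E$ never increases.

By (3), the first pour of a sweep multiplies the receiver's deficit by at most $(2/3)^\alpha\le1-\alpha/3$. The second pour has $p\ge(s/Q)^\alpha$. The receiver thus ends with deficit at most $(1-\frac\alpha3(s/Q)^\alpha)E$. Since the work edges receive alternately, every two sweeps contract $E$ by this factor. ∎

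### 4.4 Repeated Doubling

**Lemma 4.** Let $N\ge4$, and let $J$ be a positive integer. Suppose that all values are nonnegative, that $n_A\ge4J$, and that every edge other than $A$ and $D$ has load $1$. For any integer $K$ with $n_A\le K\le M-N+1$, at most $44JK$ handovers raise $n_A$ to $K$ and multiply $x_A$ by at least
$$1-O\big(\exp(-\alpha J^{1-\alpha}/96)\big).$$

*Proof.* We first describe one stage, with current load $n=n_A$ and a positive integer parameter $I\le n/4$.

1. Pour at most $n$ devices from $D$ to $B'$.
2. Apply Lemma 3 with $I$ in place of $J$, with $Q=4n$, and with $s=\lfloor n/(4I)\rfloor\ge n/(8I)$.
3. Pour all but one of the devices of $B'$ into $A$.

The stage uses at most $n+8In+2n\le11In$ handovers and restores $n_B=n_{B'}=1$. Since $(s/Q)^\alpha\ge I^{-\alpha}/32$, it multiplies $x_A$ by at least $1-\exp(-\alpha I^{1-\alpha}/96)$.

Let $n_0$ be the starting load. Reach $K$ in $d$ stages, doubling the load in all but possibly the last, so that $2^dn_0\le2K$. In stage $i=0,\dots,d-1$, take
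$$I_i=J\min\{i+1,d-i\}\le2^in_0/4.$$
The number of handovers is at most $11Jn_0\sum_i(d-i)2^i\le44JK$. The total relative loss is at most
$$2\sum_{l\ge1}\exp\big(-\alpha(Jl)^{1-\alpha}/96\big).$$
The inequality $(Jl)^{1-\alpha}\ge J^{1-\alpha}+l^{1-\alpha}-1$ finishes the proof. ∎

## 5 THEORETICAL ANALYSIS

### 5.1 The Learned Objective and Its Extreme Weights

The following assumptions are needed only to interpret the weights.

**Assumption 1.** Each $F_m$ is $\beta$-smooth and $\mu$-strongly convex.

**Assumption 2.** Given the past, stochastic gradients are unbiased and have uniformly bounded variance. The step size is constant within each round. Across rounds, the step sizes tend to zero and have infinite sum.

**Proposition 1.** Under Assumptions 1 and 2, the cloud model converges in mean square to the minimizer $w_\pi$ of $F_\pi=\sum_m\pi_mF_m$.

*Proof.* The argument is standard; compare [6]. Constants here may depend on the losses, the noise and the pattern.

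Condition on the cloud model $w$ at the start of a round, and put $e=\|w-w_\pi\|$. By induction over the $T$ steps, every point at which a gradient is evaluated lies within $O(\eta(1+e))$ of $w$ in $L^2$. Hence (1) becomes
$$w^+=w-\eta T\nabla F_\pi(w)+\eta\xi+\eta^2\zeta,$$
where $\mathbb E\xi=0$, $\mathbb E\|\xi\|^2=O(1)$ and $\mathbb E\|\zeta\|^2=O(1+e^2)$. For small $\eta$, it follows that
$$\mathbb E\|w^+-w_\pi\|^2\le(1-\mu T\eta)e^2+O(\eta^2).$$
The step-size conditions give convergence. ∎

**Theorem 1.** For $1\le k\le M$ and $R\ge1$, let $K=\max\{MR^{1-1/\alpha},M^\alpha\}$. Then
$$W_N(k,M,R)\asymp\begin{cases}(k/M)^\alpha,&N=2,\\ \min\{1,(k/K)^{\alpha^2}\},&N=3,\\ 1,&N\ge4.\end{cases}$$
In particular, $W_3(1,M,R)\asymp M^{-\alpha^3}$ for every $R\ge M^\alpha$.

**Theorem 2.** Let $N\ge4$ and $0<\varepsilon<1/2$. There is an integer $k=O(\log^{1/(1-\alpha)}(1/\varepsilon))$ such that $W_N(k,M,22k)\ge1-\varepsilon$ for every $M\ge k+3N/\varepsilon$.

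### 5.2 Lower Bounds

*Proof of Theorem 2.* Choose $J=O(\log^{1/(1-\alpha)}(1/\varepsilon))$ so that the loss in Lemma 4 is at most $\varepsilon/3$, and put $k=4J$. Grow $A$ to load $M-N+1$. This takes $L\le44JM$ handovers and gives $H/M\ge(1-\varepsilon/3)^2$. Apply Lemma 1(b) with $T\ge12L/\varepsilon$. ∎

*Proof of the lower bounds in Theorem 1.* By Lemma 1(b), it suffices to reach the stated order of $H/M$ within $RM/2$ handovers.

Fix a constant $J_0$ for which the loss in Lemma 4 is at most $1/2$. Let $K_*=\lfloor cM\rfloor$. Choose $c>0$ so small that each growth procedure below uses at most $M/4$ handovers when its target is at most $K_*$. If $M$ is bounded or $k\ge K_*$, the static pattern suffices. Assume otherwise.

For $N=2$, pour from $D$ until $n_A=K_*$. By (3), $H\ge K_*(k/K_*)^\alpha$.

For $N\ge4$, pour from $D$ until $n_A\ge4J_0$, losing at most a constant factor. Lemma 4 with target $K_*$ then gives $H\gtrsim M$.

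For $N=3$, put $R'=\min\{R,M^\alpha\}$, so that $K=M(R')^{1-1/\alpha}\ge R'$. If $R'<8$ or $K>K_*$, then $K\asymp M$, and Lemma 2 with target $K_*$ suffices.

Otherwise apply Lemma 2 with target $\lceil K\rceil$, skipping it if $k\ge K$. Now $n_A\ge K$ and $x_A\gtrsim\min\{1,(k/K)^{\alpha^2}\}$. Apply Lemma 3 with
$$B'=D,\qquad Q=M,\qquad J=\lfloor R'/8\rfloor,\qquad s=\lfloor K/R'\rfloor.$$
We have $2Js\le K/4<n_A$ and
$$J(s/M)^\alpha\ge\frac{R'}{16}\Big(\frac K{2R'M}\Big)^\alpha\ge\frac1{32}.$$
All three values therefore end at least a constant times $x_A$. The sweeps use at most $RM/4$ handovers. ∎

### 5.3 An Exact Interpolation

For the upper bounds, we embed (2) in a differential equation without discretization error. Put
$$a(z)=\frac{\Gamma(z+\alpha)}{\Gamma(z)},\qquad a(0)=0,\qquad\kappa(z)=\frac{a'(z)}{a(z)}=\sum_{l\ge0}\frac{\alpha}{(z+l)(z+l+\alpha)}.$$
The next lemma rests on the concavity of $a$ and the convexity of $a^{1/\alpha}$. Both facts are known (see [11, 12] for the latter). We include a proof by the usual telescoping method.

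**Lemma 5.** For $0<\sigma\le z$, put $r=a(\sigma)/a(z)$ and $\rho=a'(z)/a'(\sigma)$. Then:

(i) $z\le1/\kappa(z)\le z/\alpha$;

(ii) $\sigma/z\le r\le(\sigma/z)^\alpha$;

(iii) $r^{1/\alpha-1}\le\rho\le1$, so $a$ is concave;

(iv) if $z\ge1$, then $\rho\ge\alpha^2z^{\alpha-1}$;

(v) if $z\ge1$ and $r\le1/2$, then $1-\rho\gtrsim1$.

*Proof.* For $b\in\{\alpha,1\}$, define
$$f_b=b\kappa'+\kappa^2,\qquad e_b(z)=\kappa(z)+\kappa(z+1)-\frac bz-\frac b{z+\alpha}.$$
From $\kappa(z)-\kappa(z+1)=\frac1z-\frac1{z+\alpha}$, we obtain
$$f_b(z)-f_b(z+1)=\frac{\alpha\,e_b(z)}{z(z+\alpha)},$$
$$e_1(z)-e_1(z+1)=\frac2{z+1}-\frac2{z+\alpha}<0,$$
$$e_\alpha(z)-e_\alpha(z+1)=\Big(\frac1z-\frac1{z+1+\alpha}\Big)\Big(\frac1{z+\alpha}-\frac1{z+1}\Big)>0.$$
Both $e_b$ and $f_b$ vanish at infinity. Telescoping twice gives $f_1<0<f_\alpha$, that is,
$$1<(1/\kappa)'<1/\alpha.$$

Since $1/\kappa(0+)=0$, integration gives (i). Integrating $\alpha/z\le(\log a)'\le1/z$ gives (ii). Integrating $(\log a')'=\kappa\cdot(1-(1/\kappa)')$ gives (iii), and shows that $a$ is strictly concave.

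For (iv), use $a'(\sigma)\le a'(0)=\Gamma(\alpha)$ and $a'(z)\ge(\alpha/z)a(1)z^\alpha=\alpha^2\Gamma(\alpha)z^{\alpha-1}$.

For (v), part (ii) gives $\sigma\le z/2$, so $\rho\le a'(z)/a'(z/2)$. This ratio is continuous and less than $1$ on $[1,\infty)$. It tends to $2^{\alpha-1}<1$, because $a(z)\sim z^\alpha$ and $\kappa(z)\sim\alpha/z$. ∎

Use the shifted loads $z_j=n_j+1-\alpha\ge1$, whose sum $Z$ lies in $[M,2M]$. Write $\kappa_j=\kappa(z_j)$. Run each handover $i\to j$ for one unit of time according to
$$\dot z_i=-1,\qquad\dot z_j=1,\qquad\dot x_j=\kappa_j(x_i-x_j).\tag{4}$$
Along (4), the product $(x_j-x_i)a(z_j)$ is constant. Since $a(z_j)/a(z_j+1)=1-\alpha/(n_j+1)$, the flow agrees with (2) at integer times.

By Lemma 1(a), it suffices to bound the final $H$ when initially
$$x\in[0,1]^N,\qquad\sum_jz_jx_j\le4k.\tag{5}$$

Each handover is an invertible linear map of $x$. By continuity in the initial values, we may therefore assume that the values are distinct at all integer times. Ties then occur at only finitely many times. **From now on, the edges are labelled at each instant in decreasing order of value.**

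### 5.4 Upper Bounds

For $N\ge4$ the upper bound is trivial, since the weights sum to $1$.

*Proof of the upper bound for $N=2$.* Put $g=x_1-x_2$ and $\Phi=x_2+g\,a(z_1)/a(Z)$. During $2\to1$, the function $\Phi$ is constant. During $1\to2$,
$$\dot\Phi=\frac g{a(Z)}\Big[\kappa_2\big(a(Z)-a(z_1)\big)-a'(z_1)\Big]\le0,$$
by concavity and $\kappa_2z_2\le1$.

By Lemma 5(ii), $H\le\sum_jz_jx_j\le Z\Phi$. By the same lemma and (5), initially $\Phi\le x_2+(gz_1/Z)^\alpha\lesssim(k/M)^\alpha$. ∎

For $N=3$, put $\theta=\alpha^2$ and define $g,r,\sigma,S$ by
$$g=x_1-x_3,\qquad r=\frac{x_2-x_3}g,\qquad a(\sigma)=r\,a(z_2),\qquad S=z_1+\sigma.$$
Thus $\sigma$ is the load at the top value that, diluted from the bottom edge, would produce the middle edge. The quantity $S$ is continuous across ties, since it equals $z_1$ at $r=0$ and $z_1+z_2$ at $r=1$.

**Lemma 6.** The function $gS^\theta$ is nonincreasing along (4). Under (5), it is at most $(4k)^\theta$.

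*Proof.* Put $\rho=a'(z_2)/a'(\sigma)$. The definitions give
$$\dot\sigma=\rho\,(r\dot z_2+\dot r/\kappa_2),\qquad\rho r/\kappa_2=1/\kappa(\sigma).$$
For a handover $i\to3$, write $v=\dot x_3=\kappa_3(x_i-x_3)$. The six possible handovers have the following rates.

| Handover | $\dot g$ | $\dot r$ | $\dot S$ |
|---|---|---|---|
| $1\to2$ | $0$ | $\kappa_2(1-r)$ | $-(1-\rho)$ |
| $3\to2$ | $0$ | $-\kappa_2r$ | $0$ |
| $2\to1$ | $-\kappa_1(1-r)g$ | $\kappa_1r(1-r)$ | $1-\rho r+\kappa_1(1-r)/\kappa(\sigma)$ |
| $3\to1$ | $-\kappa_1g$ | $\kappa_1r$ | $1+\kappa_1/\kappa(\sigma)$ |
| $1\to3$ | $-v$ | $-(1-r)v/g$ | $-1-\rho(1-r)v/(g\kappa_2)$ |
| $2\to3$ | $-v$ | $-(1-r)v/g$ | $-\rho r-\rho(1-r)v/(g\kappa_2)$ |

The gap $g$ never increases, and $S$ can increase only during handovers into edge 1.

For $2\to1$, Lemma 5 gives $1-\rho r\le1-r^{1/\alpha}\le(1-r)/\alpha$. It also gives $1\le\kappa_1z_1/\alpha$ and $1/\kappa(\sigma)\le\sigma/\alpha$. Hence
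$$\dot S\le\kappa_1(1-r)\Big(\frac{z_1}{\alpha^2}+\frac\sigma\alpha\Big)\le-\frac{S\dot g}{\theta g}.$$
For $3\to1$, similarly, $\dot S\le\kappa_1S/\alpha\le-S\dot g/(\theta g)$. This proves monotonicity.

Initially $\sigma\le rz_2$ gives $gS\le\sum_jz_jx_j\le4k$. Since $g\le1$, we get $gS^\theta\le(4k)^\theta$. ∎

Lemma 6 controls the spread of the values. It remains to control how far their minimum can rise.

*Proof of the upper bound for $N=3$.* Put
$$\delta=(4k/K)^\theta,\qquad u=g(S/K)^\theta,\qquad\lambda=\delta/R,\qquad H_\lambda=\sum_jz_j\min\{x_j,x_3+\lambda\}.$$
By Lemma 6, $u$ is nonincreasing and $0\le u\le\delta$. Let $\tau$ be the first time at which $S\ge K$, or the end of the process if there is no such time. Before $\tau$,
$$-M\dot u=\omega\,(-S\dot g-\theta g\dot S),\qquad\text{where }\ \omega=\frac MK\Big(\frac KS\Big)^{1-\theta}\ge1.\tag{6}$$

*Step 1: before $\tau$, if $rg\ge\lambda$, then $\omega\rho\gtrsim1$.*

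If $K=M^\alpha$, Lemma 5(iv) gives $\rho\gtrsim M^{\alpha-1}=K/M$, which suffices. Otherwise $K=MR^{1-1/\alpha}$. We have $r\ge\delta/(Rg)\ge(S/K)^\theta/R$, so Lemma 5(iii) gives
$$\rho\ge(S/K)^{\alpha-\theta}\,K/M.$$
Therefore $\omega\rho\ge(K/S)^{1-\alpha}\ge1$.

*Step 2: almost everywhere before $\tau$,*
$$\dot H_\lambda\lesssim\lambda-M\dot u.\tag{7}$$

During $2\to1$, $3\to1$ or $3\to2$, no value increases and $x_3$ is fixed. The transfer of load contributes at most $\lambda$, so (7) holds. In the remaining cases the transfer of load contributes at most $0$, and we need only bound the effect of the changing value.

During $1\to2$, that effect is zero if $rg>\lambda$. Otherwise it is at most $z_2\kappa_2g\le g$. If $r>1/2$, then $g\le2\lambda$. If $r\le1/2$, then $-M\dot u=\omega\theta g(1-\rho)\gtrsim g$ by Lemma 5(v).

During $i\to3$, the inequality $z_3\kappa_3\le1$ gives
$$\dot H_\lambda\le(x_i-x_3)+z_1v+z_2v\,\mathbf 1\{rg\ge\lambda\}.\tag{8}$$
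Put $y_1=g$ and $y_2=\rho rg$. The table, (6) and $1/\kappa_2\ge z_2$ give
$$-M\dot u\ge\theta\omega y_i+\omega Sv+\theta\omega\rho(1-r)z_2v.\tag{9}$$
We bound the three terms of (8) in turn.

- If $i=1$, then $x_i-x_3=y_1$. If $i=2$, then $x_i-x_3=rg$, which is either less than $\lambda$ or, by Step 1, $O(\omega y_2)$.
- We have $z_1v\le\omega Sv$.
- Suppose $rg\ge\lambda$. If $r\le1/2$, Step 1 bounds $z_2v$ by a constant times the last term of (9). If $r>1/2$, Lemma 5(ii) gives $z_2\le2^{1/\alpha}\sigma$, so $z_2v\lesssim\omega Sv$.

This proves (7).

*Step 3: conclusion.*

Integrate (7), using $\tau\le RM$ and $H_\lambda(0)\le4k$. This gives
$$Zx_3(\tau)\le H_\lambda(\tau)\lesssim k+\lambda RM+M\delta\lesssim M\delta,$$
where the last inequality uses $k/M\le(k/M)^\theta\le\delta$. Hence $x_3(\tau)\lesssim\delta$.

If $S(\tau)\ge K$, then $g(\tau)\le\delta$. All values are then $O(\delta)$ at time $\tau$, and they remain so because the maximum never increases.

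Otherwise $\tau$ is the final time, and $S<K\le Z$. By Lemma 5(ii),
$$H\le Zx_3+g(z_1+rz_2)\le Zx_3+2Zg(S/Z)^\alpha\le Z(x_3+2u).$$
In both cases the final $H/M$ is $O(\delta)$. This completes the proof of Theorem 1. ∎

**Remark 1 (the favoured device can stand still).** Devices at the same edge are interchangeable in (2), and $A$ never empties. One chosen member of $G$ can therefore stay at $A$ throughout every construction.

**Remark 2 (minimum loads).** Let $N\ge4$, and require every edge to hold at least $f$ devices at all times, where $k\le f\le M/N$. The worst-case weight is then $\Theta(k/f)$, whatever the population size.

For the upper bound, the starting values in the proof of Lemma 1(a) are at most $(k+1)/f$, and their maximum never increases.

For the lower bound, the static pattern suffices if $M/f$ is bounded. Otherwise place $G$ among $f$ devices at $A$, so that $x_A=k/f$. Run the four-edge construction with each device replaced by a block of $f$ devices that move one after another, and leave any remainder at $D$. The bounds (3) remain valid with loads counted in blocks, and the construction uses no other property of $p$.

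## 6 EVALUATION OF THE BOUNDS

We evaluate the results analytically for MIDDLE's own coefficient. No simulations are involved.

### 6.1 The Similarity Rule

MIDDLE gives the carried model the weight $U/(1+U)$, where $U$ is the positive part of its cosine similarity with the edge model [1].

Take the scalar losses $F_m(w)=\frac12(w-b_m)^2$, with $b_m=2$ on $G$ and $b_m=1$ elsewhere. Use full participation, exact gradients, step sizes at most $1$ that satisfy Assumption 2, and an initial model in $[1,2]$. Every model stays in $[1,2]$, so $U=1$, and the rule has exactly $\alpha=1/2$.

By Proposition 1, training converges to $1+\pi(G)$, whereas the true optimum is $1+k/M$. The limiting excess loss is $\frac12(\pi(G)-k/M)^2$. Theorem 1 gives the following orders.

| Edges | Budget | Largest weight of one device | Group size needed for constant weight |
|---|---|---|---|
| 2 | $R\ge1$ | $M^{-1/2}$ | $M$ |
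| 3 | $1\le R\le\sqrt M$ | $(R/M)^{1/4}$ | $M/R$ |
| 3 | $R\ge\sqrt M$ | $M^{-1/8}$ | $\sqrt M$ |
| $\ge4$ | $R\ge1$ | $1$ | $1$ |

With four edges, one stationary device can thus cause an excess loss that stays bounded away from zero as $M\to\infty$. Throughout, the similarity score reports perfect agreement.

### 6.2 Scope and Remedy

These are worst-case results. The patterns are coordinated, their rounds have at least order $M$ steps, and the constants are not optimized. They make no prediction for random mobility or for the experiments of [1].

The bias can be removed by the familiar principle of mass conservation [8]. Let the edges accumulate the devices' training increments, and let the cloud add $1/M$ times their total to its previous model. Then $c_{m,t}=1/M$ for every pattern, and the proof of Proposition 1 gives convergence to the true optimum. On-device aggregation still determines where the gradients are evaluated.

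## 7 RELATED WORK

The closest work is MIDDLE [1], from which we take the algorithm and the fixed-coefficient setting. FedMes [2] earlier combined edge models on devices in overlapping cells. Feng et al. [3] analyze uploads lost through roaming. Chen et al. [4] show that mobility can accelerate an algorithm in which a vehicle uploads its model, unchanged, to its new edge. That algorithm conserves the sum of the models, so the reweighting studied here does not arise. A recent survey [5] discusses bias from missed uploads and shifting data. In our setting every upload succeeds and the data never change. We know of no earlier tight bounds on the weights induced by on-device aggregation.

That a federated algorithm may minimize a reweighted objective is the *objective inconsistency* of Wang et al. [6], who derive it from unequal amounts of local work. Proposition 1 is an instance of that idea. Our contribution is the extremal size of the weights.

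In averaging systems, Acemoglu et al. [7] bound the excess influence of forceful agents under random meetings. Gerencsér and Hendrickx [9] study the error of push-sum when transmissions fail. Gollin et al. [10] solve an extremal scheduling problem for Häggström's sharing process by exhibiting quantities that no move can improve, and our upper bounds follow the same general strategy. Their process conserves the total. Ours changes it by $(1-\alpha)(x_j-x_i)$ at each handover, and the averaging coefficients depend on loads that the schedule itself controls.

## 8 CONCLUSION

We determined, up to constants, how much weight separated handovers can give a group of devices under on-device model aggregation. With two or three edges, a large population dilutes every device, at the worst-case rates $M^{-\alpha}$ and $M^{-\alpha^3}$. With four edges this protection disappears. One device can keep a constant share of the objective, and a group of bounded size can receive almost all of it.
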